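\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[scale=0.75]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
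\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}

\title{The Iteration Complexity of Noise-Aware Kaczmarz Methods:\\ Near-Optimal Sampling, Weights and Batches for Every Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged Bregman--Kaczmarz methods can solve a linear system from measurements that carry fresh noise, with a different variance in each row. Tondji, Mahamat and Tondji optimised the noise constant of an upper bound under a coupling between sampling probabilities and weights, and left the unconstrained optimum open. We determine it up to one logarithm. For every matrix, noise profile, batch size and target accuracy, a convex program defines a rate $\Gamma^*$. Any Kaczmarz method whose steps do not overshoot in mean square needs at least $1/(400\Gamma^*)$ iterations, however its row order, weights and step sizes are scheduled. A simple rule with geometrically cooled weights matches this bound up to a logarithmic factor. The same rate limits all adaptive, nonlinear procedures that are as stable as the Kaczmarz method. The logarithm is necessary: in the worst case the best Kaczmarz iterate misses the Cram\'er--Rao bound by a factor of exact order $\log(\operatorname{rank})$. Under Gaussian noise the weights can be formed without knowing the variances. For general strongly convex objectives, both bounds hold locally for the Bregman--Kaczmarz iteration, and a two-stage method gives a global guarantee.
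\end{abstract}

\section{Introduction}

Row-action methods solve a large linear system $\bA x=b$ by visiting a few equations at a time. Given a $1$-strongly convex function $f:\RR^n\to\RR$, the Bregman--Kaczmarz method~\cite{SL} computes
\[
 \hat x=\operatorname*{argmin}_{x\in\RR^n} f(x)\quad\text{subject to}\quad \bA x=b.
\]
The choice $f=\frac12\norm{\cdot}^2$ gives the classical Kaczmarz method, and adding $\lambda\norm{\cdot}_1$ gives its sparse variant. If each visit to an equation is a new noisy measurement, decreasing step sizes recover $\hat x$ exactly~\cite{TTL}.

When the equations differ in reliability, the user must decide how often to measure each one and how far to trust it. The adaptive averaged Bregman--Kaczmarz method (AABK) of Tondji, Mahamat and Tondji~\cite{TMT} requires the product of the probability and the weight of row $a_i$ to be proportional to $\norm{a_i}^2$. Within this \emph{coupling} it minimises the noise constant of an error bound. Its authors note that the best choice may lie outside the coupling.

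The underlying question is how many iterations a given noisy system needs when all parameters are chosen as well as possible. Optimising an upper bound cannot answer it, since the answer requires a lower bound against every choice of parameters. We prove such a bound and give a method that attains it up to a logarithm.

\subsection{Problem statement}

Let $\bA\in\RR^{m\times n}$ have nonzero rows $a_i^\top$, rank $r$ and row space $\X$, and let $\bA x=b$ be consistent. Row $i$ has noise level $\sigma_i\ge0$. Put
\[
 u_i=a_i/\norm{a_i},\qquad s_i=\sigma_i/\norm{a_i},\qquad \bar x=\bA^\dagger b .
\]
Thus $\bar x=P_\X\hat x$, where $P_\X$ is the orthogonal projection onto $\X$. After division by $\norm{a_i}$, a query of row $i$ returns
\[
 y=\ip{u_i}{\bar x}+\xi,\qquad \EE\xi=0,\qquad \EE\xi^2=s_i^2,
\]
where $\xi$ is drawn independently for each query.

A \emph{schedule} with batch size $\tau$ supplies, for each iteration $k$, a list of at most $\tau$ pairs $(i_j,\omega_j)$, each consisting of a row and a weight $\omega_j\ge0$. The lists may be random. They are independent of each other and of the noise. Their laws may depend in any way on $k$, $\bA$, $(\sigma_i)$ and the target accuracy. With $y_j$ the reply to the $j$-th query, the iteration is
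\begin{equation}\label{eq:iter}
 x_{k+1}^*=x_k^*-\sum_j\omega_j\big(\ip{u_{i_j}}{x_k}-y_j\big)u_{i_j},\qquad x_{k+1}=\nabla f^*(x_{k+1}^*).
\end{equation}
Step sizes and averaging factors are absorbed into the $\omega_j$.

\begin{definition}
A schedule is \emph{admissible} if, in every iteration,
\begin{equation}\label{eq:adm}
 \EE\Big\lVert\sum_j\omega_jz_{i_j}u_{i_j}\Big\rVert^2\le\EE\sum_j\omega_jz_{i_j}^2<\infty\qquad\text{for all }z\in\RR^m .
\end{equation}
Fix $R>0$, and take $f=\frac12\norm{\cdot}^2$ and $x_0=0$. A schedule \emph{reaches accuracy $\epsilon$ in $T$ iterations} if $\EE\norm{x_T-\bar x}^2\le\epsilon$ for all $\bar x\in\X$ with $\norm{\bar x}\le R$. We write $T^*_\tau(\epsilon)$ for the least such $T$ over all admissible schedules with batch size $\tau$.
\end{definition}

Condition~\eqref{eq:adm} says that a step does not overshoot in mean square. It is an expected separable overapproximation in the sense of~\cite{RT}. We use $f=\frac12\norm{\cdot}^2$ and $x_0=0$ throughout, except in \S\ref{sec:breg} and \S\ref{sec:bregproof}, which treat general $f$.

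\begin{remark}[Scope of the class]
The following schedules are admissible: single-row methods with any prescribed order and weights in $[0,1]$; the block method of~\cite{TTL}; and AABK with any coupled pair and any values of its hyperparameters. For AABK, the second-moment identity in~\cite[Appendix B]{TMT} shows that~\eqref{eq:adm} is the condition $\eta_k\le1/(2\sigma_{\max}(\mathbf T))$ in the notation of that paper, and its step sizes always satisfy this. Momentum, reflections and block pseudoinverses are outside the class. Rules that react to the replies are treated in Theorem~\ref{thm:stable}.
\end{remark}

\subsection{Related work}

\emph{Sampling and averaging.} Strohmer and Vershynin~\cite{SV} proved linear convergence on exact data, and Needell~\cite{Nee} bounded the error floor caused by a fixed perturbation. Dai, Soltanalian and Pelckmans~\cite{DSP} optimised the noiseless bound over sampling distributions by semidefinite programming. Averaged batches were analysed in~\cite{MTMN,TL}.

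\emph{Step sizes for noisy data.} Marshall and Mickelin~\cite{MM} derived a step size by minimising an error bound. This approach was extended to Bregman iterations in~\cite{TTL}, to weighted batches in~\cite{TMT} and to least squares in~\cite{Whi}. Tail averaging~\cite{EGW} and growing batches~\cite{SR} also remove the error floor. These analyses concern particular methods and do not identify the best sampling and weights for a given system.

\emph{Stochastic gradient methods.} Ge, Kakade, Kidambi and Netrapalli~\cite{GKKN} showed that geometrically decaying steps bring the last iterate within a logarithm of the minimax prediction error. We take the idea of geometric decay from them. Instance-dependent bounds for such schedules appear in~\cite{WZBGK}, and schedules adapted to the spectrum in~\cite{PYZ}. In this literature the data distribution is given and one scalar step size serves all samples. Averaging~\cite{PJ} and variance reduction~\cite{JP} attain the statistical rate once the sample is large enough. For large samples, the best allocation of measurements is the classical A-optimal design~\cite{Puk}.

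\emph{Adaptive filtering.} Weights of the form $\rho/(\rho+s^2)$ are the gains of a Kalman filter with isotropic covariance~\cite{FEV}, and the step size of~\cite{MM} has the same form. Hassibi, Sayed and Kailath~\cite{HSK} showed that the least-mean-squares filter does not amplify the energy of disturbances. A batch version of their inequality is one ingredient of our lower bound.

\emph{Position of this paper.} Two classical quantities limit a Kaczmarz method: a condition number and the Cram\'er--Rao bound. With unequal noise they interact. The precise rows may be statistically ideal and yet form a badly conditioned subsystem, so the best choice of rows depends on the target accuracy. Our rate accounts for both limits at once.
\begin{center}
\begin{tabular}{lll}
\toprule
Regime & Governing quantity & Choice of rows\\
\midrule
no noise & smallest eigenvalue~\cite{SV} & semidefinite program~\cite{DSP}\\
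$\epsilon\to0$ & inverse Fisher information & A-optimal design~\cite{Puk}\\
any noise, accuracy and batch & $\Gamma^*_\tau(\epsilon)$ (this paper) & convex program~\eqref{eq:Gstar}\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Contribution.}
\begin{enumerate}
\item We determine $T^*_\tau(\epsilon)$ up to one logarithm on every instance, with explicit constants (Theorem~\ref{thm:main}).
\item We extend the lower bound to all stable procedures, including adaptive ones with unlimited memory and computation (Theorem~\ref{thm:stable}).
\item We show that the worst-case loss of the best Kaczmarz iterate against the Cram\'er--Rao bound has exact order $\log r$ (Theorem~\ref{thm:log}).
\item We remove the need to know the variances in the weights (Proposition~\ref{prop:var}) and treat general strongly convex $f$ (Theorem~\ref{thm:breg}).
\end{enumerate}

\section{Results}

Matrices built from the $u_i$ are regarded as operators on $\X$. A \emph{design} for batch size $\tau$ is a probability vector $p$ together with \emph{caps} $c\in[0,1]^m$ such that
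\begin{equation}\label{eq:design}
 \tau\sum_ip_ic_i\,u_iu_i^\top\preceq\bI .
\end{equation}
No relation between $p$, $c$ and the row norms is imposed. For $\rho>0$ define
\begin{equation}\label{eq:w}
 w_i(\rho)=\frac{c_i\rho}{\rho+c_is_i^2},\qquad \bH(\rho)=\tau\sum_ip_iw_i(\rho)\,u_iu_i^\top,
\end{equation}
and put $w_i(0)=0$. The \emph{rate of the design at accuracy $\epsilon$} is
\begin{equation}\label{eq:Gamma}
 \Gamma(\epsilon;p,c)=\frac{\tau}{\epsilon}\;\min_{\bC\succeq0,\ \Tr\bC=\epsilon}\ \sum_ip_i\Lambda_i(\bC),\qquad
 \Lambda_i(\bC)=\ip{u_i}{\bC\,w_i(\bC)\,u_i},
\end{equation}
where $w_i$ acts on the eigenvalues of $\bC$. The \emph{optimal rate} is
\begin{equation}\label{eq:Gstar}
 \Gamma^*_\tau(\epsilon)=\max_{\text{designs }(p,c)}\Gamma(\epsilon;p,c).
\end{equation}
Both extrema are attained, by continuity and compactness. Uniform $p$ with $c_i=1/\tau$ shows that $\Gamma^*_\tau(\epsilon)>0$. We write $\Gamma(\epsilon)$ when the design is fixed.

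\subsection{The algorithm}

Suppose that the error has variance about $\rho$ in some direction. For that direction, a row with $s_i^2\ll\rho$ is practically exact and should receive the largest safe weight. A row with $s_i^2\gg\rho$ should be weighted by its inverse variance. The rule~\eqref{eq:w} does both, because $1/w_i=1/c_i+s_i^2/\rho$.

Different directions need different values of $\rho$. We therefore treat $\rho$ as a temperature and lower it slowly. Each direction follows the temperature down until the weighted rows can no longer correct it quickly enough.

\begin{algorithm}[H]
\caption{Cooled Bregman--Kaczmarz}\label{alg}
\KwIn{design $(p,c)$; batch size $\tau$; $\rho_0=R^2$; cooling rates $\delta_k\in[0,1)$; $x_0^*\in\X$.}
\For{$k=0,1,2,\dots$}{
 Draw $i_1,\dots,i_\tau$ independently from $p$ and query these rows\;
 Apply~\eqref{eq:iter} with $\omega_j=\frac12w_{i_j}(\rho_k)$\;
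 $\rho_{k+1}\leftarrow(1-\delta_k)\rho_k$\;
}
\end{algorithm}

\subsection{Main complexity theorem}

\begin{theorem}[Complexity of every instance]\label{thm:main}
Let $\bA$, $(\sigma_i)$ and $\tau$ be arbitrary, and let $\epsilon>0$.
\begin{enumerate}
\item Algorithm~\ref{alg} is admissible for every design. If $\norm{\bar x}\le R$ and $\delta_k\le\frac14\Gamma(\max\{\rho_k,\epsilon\})$ for all $k$, then
\begin{equation}\label{eq:upper}
 \EE\norm{x_k-\bar x}^2\le\epsilon+r\rho_k\qquad\text{for all }k.
\end{equation}
In particular, any constant $\delta_k=\delta\le\Gamma(\epsilon)/4$ gives the bound $\epsilon+rR^2(1-\delta)^k$.
\item If an admissible schedule reaches accuracy $\epsilon\le R^2/40$ in $T$ iterations, then some design satisfies $T\,\Gamma(\epsilon;p,c)\ge1/400$. If all rows are drawn from one fixed distribution, $p$ can be taken to be that distribution.
\end{enumerate}
Consequently, for $\epsilon\le R^2/40$,
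\begin{equation}\label{eq:main}
 \frac{1}{400\,\Gamma^*_\tau(\epsilon)}\ \le\ T^*_\tau(\epsilon)\ \le\ \Big\lceil\frac{8}{\Gamma^*_\tau(\epsilon)}\,\ln\frac{2rR^2}{\epsilon}\Big\rceil .
\end{equation}
The lower bound also holds if $x_T$ is replaced by a fixed convex combination of $x_0,\dots,x_T$.
\end{theorem}

\paragraph{Interpretation of Theorem~\ref{thm:main}.}
The matrix $\bC$ in~\eqref{eq:Gamma} distributes a total error $\epsilon$ over orthogonal directions. The rate is the relative progress per iteration against the least favourable distribution.

Without noise, $\Gamma$ is the smallest eigenvalue of the matrix in~\eqref{eq:design}. For $\tau=1$, $c_i=1$ and $p_i\propto\norm{a_i}^2$ it equals the Strohmer--Vershynin rate $\sigma_{\min}^2(\bA)/\norm{\bA}_F^2$, where $\sigma_{\min}$ is the least nonzero singular value. With noise in every row and $\epsilon\to0$, it gives the Cram\'er--Rao bound (\S\ref{sec:asymp}).

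The theorem also shows that one fixed sampling distribution, one fixed vector of caps and one scalar temperature replace all time-dependent choices, at logarithmic cost. The coupling of~\cite{TMT}, in contrast, can cost an arbitrarily large factor (\S\ref{sec:examples}).

\subsection{Adaptive and nonlinear procedures}

No bound like~\eqref{eq:main} holds for all algorithms, since $r$ exact queries determine $\bar x$ however ill-conditioned $\bA$ is. Such a solver amplifies small systematic errors. This turns out to be the only way to beat the rate.

An \emph{offset rule} chooses a vector $\Delta^k\in\RR^m$ before round $k$, as a function of $\bar x$ and the earlier rows and replies. Each reply to row $i$ in that round is shifted by $\Delta_i^k$. Consider any procedure that queries rows $i_0,\dots,i_{N-1}$ one at a time, possibly adaptively and at random, and outputs $\tilde x$. Call it \emph{$\epsilon$-stable} if, for every $\bar x\in\X$ with $\norm{\bar x}\le R$ and every offset rule,
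\begin{equation}\label{eq:stable}
 \EE\norm{\tilde x-\bar x}^2\le2\epsilon+2\,\EE\sum_{k<N}(\Delta^k_{i_k})^2 .
\end{equation}
The last term is a sum over all queries rather than an average, so the requirement is mild.

\begin{theorem}[Optimality among stable procedures]\label{thm:stable}
Let the noise be Gaussian and $\epsilon\le R^2/40$. Every $\epsilon$-stable procedure has $N\ge1/(400\,\Gamma_1^*(\epsilon))$. Algorithm~\ref{alg} with $\tau=1$ yields an $\epsilon$-stable procedure with $N$ equal to the upper bound in~\eqref{eq:main}.
\end{theorem}

\subsection{How much larger batches help}

Define $\kappa^*$, the best condition number obtainable by reweighting the rows, by
\[
 \frac1{\kappa^*}=\max\Big\{\lambda_{\min}\Big(\sum_iq_iu_iu_i^\top\Big):\ q\ge0,\ \sum_iq_iu_iu_i^\top\preceq\bI\Big\}.
\]

\begin{proposition}[Dependence on the batch size]\label{prop:batch}
In the variables $\nu_i=\tau p_i$ and $q_i=\tau p_ic_i$, problem~\eqref{eq:Gstar} maximises a concave function over a convex set. The function $\tau\mapsto\Gamma^*_\tau(\epsilon)$ is nondecreasing and concave, and it tends to $1/\kappa^*$ as $\tau\to\infty$.
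\end{proposition}

By~\eqref{eq:main}, the ratio $\Gamma^*_\tau/\Gamma^*_1$ is the true speed-up from batching, up to the logarithm. Without noise, with $p_i\propto\norm{a_i}^2$ and the largest common cap, the rate is $\sigma_{\min}^2(\bA)\min\{\tau/\norm{\bA}_F^2,\,1/\norm{\bA}_2^2\}$. The stable-rank gain found in~\cite{TMT} corresponds to this particular design.

\subsection{Asymptotics and the necessity of the logarithm}\label{sec:asymp}

Suppose that all $\sigma_i>0$, and put
\[
 \mathcal I(p)=\sum_ip_i\frac{a_ia_i^\top}{\sigma_i^2},\qquad \Phi=\min_p\Tr\mathcal I(p)^{-1}.
\]
For Gaussian noise, $\Phi/N$ is the Cram\'er--Rao bound for $N$ optimally allocated queries.

\begin{theorem}[Statistical efficiency of the best iterate]\label{thm:log}\leavevmode
\begin{enumerate}
\item For every such system and every $\tau$,
\[
 \frac{\Phi}{\tau\epsilon}\le\frac1{\Gamma^*_\tau(\epsilon)}\le\frac{\Phi}{\tau\epsilon}+\frac{\Phi}{\min_is_i^2},\qquad
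 \limsup_{\epsilon\to0}\ \epsilon\,\tau\,T^*_\tau(\epsilon)\le8(1+\ln r)\,\Phi .
\]
\item For each $r=528^J$, $J\ge1$, there is an invertible $r\times r$ matrix with unit rows and $\sigma_i=1$ such that the following holds. Every admissible schedule that reaches accuracy $\epsilon\le R^2/(256(J+1))$, with any batch size, makes an expected number of queries
\[
 N\ge\frac{\ln r}{201}\cdot\frac{\Phi}{\epsilon}.
\]
\end{enumerate}
\end{theorem}

In part (ii) the schedule may choose the order of the rows and a separate weight for every query. The mean steps then need not commute, so the proof cannot treat the eigendirections separately. It uses a random walk instead. The dependence of~\eqref{eq:main} on $\ln(R^2/\epsilon)$ is also necessary (\S\ref{sec:examples}).

\subsection{Unknown hyperparameters and variances}

Let $\tau=1$ and let $p$ be prescribed, for instance by the measuring device. The caps $c_i=1$ are feasible and maximise the rate, so no design has to be computed. Given a budget $T$ and a tolerance $\zeta\in(0,1)$ with $\ln(r/\zeta)<T$, take $\delta_k=\delta=T^{-1}\ln(r/\zeta)$. Then
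\[
 \EE\norm{x_T-\bar x}^2\le\epsilon+\zeta R^2\qquad\text{for every $\epsilon$ with }\Gamma(\epsilon)\ge4\delta .
\]
The run needs neither an error-bound constant nor a pilot run. One may replace $r$ by $n$, and overestimating $R$ costs only a logarithm. The variances can be dispensed with as well.

\begin{proposition}[Six replies suffice]\label{prop:var}
Let the noise be Gaussian. In Algorithm~\ref{alg}, query each drawn row six times. Use the sample mean as $y_j$, and use the unbiased sample variance in place of $s_{i_j}^2$ in the weight. Then Theorem~\ref{thm:main}(i) holds unchanged, with $\Gamma$ computed from the true variances.
\end{proposition}

Nothing is stored between iterations apart from the iterate and the temperature. Weighting by variances estimated from a few repetitions goes back at least to Neyman and Scott~\cite{NS}.

\subsection{General strongly convex objectives}\label{sec:breg}

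Let $f$ be $1$-strongly convex and let $\psi$ be the restriction of $f^*$ to $\X$. We give a local two-sided result and a global upper bound.

For the local result, start at a point $x_0^*\in\X$ where $\nabla\psi$ is differentiable, and assume that $\bM=\nabla^2\psi(x_0^*)\ne0$. Differentiability holds almost everywhere by Rademacher's theorem. For $z\in\X$ and $h>0$, consider the problem with solution $\hat x=\nabla f^*(x_0^*+hz)$, data $b=\bA\hat x$ and all noise multiplied by $h$. Its \emph{local error} is defined through the Bregman distance (\S\ref{sec:basic}) as
\[
 \mathcal R_k(z)=\lim_{h\to0}\ 2h^{-2}\,\EE D_f^{x_k^*}(x_k,\hat x).
\]
The schedule is held fixed in this limit. Algorithm~\ref{alg} is consistent with this, since scaling $R$ and all $s_i$ by $h$ leaves its weights unchanged.

For the global result, let $\chi\ge1$ satisfy
\begin{equation}\label{eq:chi}
 \norm{x-\hat x}\le\chi\norm{P_\X(x-\hat x)}\qquad\text{for all }x\in\nabla f^*(\X).
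\end{equation}
If $\bA$ has full column rank, $\chi=1$ works for every $f$. The error bound assumed in~\cite{TTL,TMT} is
\begin{equation}\label{eq:EB}
 \theta\,D_f^{x^*}(x,\hat x)\le\norm{\bA x-b}^2\qquad\text{for }x^*\in\X,\ x=\nabla f^*(x^*),
\end{equation}
and it allows $\chi^2=\max\{1,2\norm{\bA}_2^2/\theta\}$.

\begin{theorem}[Bregman iterations]\label{thm:breg}\leavevmode
\begin{enumerate}
\item \emph{(Local optimality.)} The limit $\mathcal R_k(z)$ exists for every admissible schedule. Parts (i) and (ii) of Theorem~\ref{thm:main} and the bounds~\eqref{eq:main} hold for this error, over all $z$ with $\ip{z}{\bM z}\le R^2$. The rate is computed on the range of $\bM$, with $\bM^{1/2}u_i$ in place of $u_i$ in~\eqref{eq:Gamma}. The designs and the $s_i$ are unchanged.
\item \emph{(Global recovery.)} Let $v$ be the output of the Euclidean Algorithm~\ref{alg}, with $\EE\norm{v-\bar x}^2\le\epsilon$. Run the ordinary Bregman--Kaczmarz method on $\bA x=\bA v$, with $x_0^*\in\X$, unit steps and $p_i\propto\norm{a_i}^2$. This needs no further queries. Under~\eqref{eq:chi}, $\EE\limsup_k\norm{x_k-\hat x}^2\le\chi^2\epsilon$. Under~\eqref{eq:EB},
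\[
 \EE D_f^{x_k^*}(x_k,\hat x)\le\Big(1-\frac{\theta}{2\norm{\bA}_F^2}\Big)^kD_f^{x_0^*}(x_0,\hat x)+\frac{\norm{\bA}_2^2}{\theta}\,\epsilon .
\]
\end{enumerate}
\end{theorem}

For $f=\lambda\norm{\cdot}_1+\frac12\norm{\cdot}^2$, part (i) applies whenever $x_0\neq0$ and no entry of $x_0^*$ has modulus $\lambda$. The vectors $\bM^{1/2}u_i$ then have the same inner products as the $u_i$ restricted to the support of $x_0$. The local rate of a design therefore depends on $u_i$ only through the active columns.

\section{Basic notions}\label{sec:basic}

For a $1$-strongly convex $f$, the conjugate $f^*$ is convex with $1$-Lipschitz gradient. For $x=\nabla f^*(x^*)$, the Bregman distance is
\[
 D_f^{x^*}(x,x')=f^*(x^*)-\ip{x^*}{x'}+f(x')\ \ge\ \tfrac12\norm{x-x'}^2 .
\]

We order eigenvalues as $\lambda_1\le\dots\le\lambda_r$ and write $\bX_+$ for the positive part of a symmetric matrix $\bX$. Taking the trace over the positive eigenspace of $\bX$ shows that
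\begin{equation}\label{eq:pos}
 \bX\preceq\mathbf Y\ \text{ and }\ \mathbf Y\succeq0\quad\Longrightarrow\quad\Tr\bX_+\le\Tr\mathbf Y .
\end{equation}
If $\bC=\sum_lt_lv_lv_l^\top$ with orthonormal $v_l$, then
\begin{equation}\label{eq:spectral}
 \tau\sum_ip_i\Lambda_i(\bC)=\sum_lt_l\ip{v_l}{\bH(t_l)v_l}.
\end{equation}

\begin{lemma}\label{lem:rate}
Fix a design.
\begin{enumerate}
\item For $t\ge1$ we have $\Lambda_i(t\bC)\le t^2\Lambda_i(\bC)$ and $\Gamma(\epsilon)\le\Gamma(t\epsilon)\le t\,\Gamma(\epsilon)$.
\item $\Gamma(\rho)\le\lambda_1(\bH(\rho))\le1$.
\item If $t_1,\dots,t_d>0$ satisfy $\lambda_l(\bH(t_l))<\Gamma(\epsilon)$ for $l=1,\dots,d$, then $\sum_lt_l\le\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $w_i(\rho)\le w_i(t\rho)\le t\,w_i(\rho)$. For (ii), take $\bC$ of rank one in~\eqref{eq:spectral}, and use $w_i\le c_i$ and~\eqref{eq:design}.

For (iii), choose successively a unit vector $v_l$ that lies in the span of the lowest $l$ eigenvectors of $\bH(t_l)$ and is orthogonal to $v_1,\dots,v_{l-1}$. This is possible by counting dimensions, and $\ip{v_l}{\bH(t_l)v_l}<\Gamma(\epsilon)$. If $\sum_lt_l>\epsilon$, scale the $t_l$ down to numbers $t_l'$ with sum $\epsilon$. Since $\bH$ is nondecreasing, \eqref{eq:spectral} gives
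\[
 \epsilon\,\Gamma(\epsilon)\le\sum_lt_l'\ip{v_l}{\bH(t_l')v_l}<\epsilon\,\Gamma(\epsilon),
\]
a contradiction.
\end{proof}

For iteration $k$ of a schedule, define
\[
 \nu_{k,i}=\EE\,\#\{j:i_j=i\},\qquad q_{k,i}=\EE\sum_{j:\,i_j=i}\omega_j,\qquad
 \bS_k=\sum_j\omega_ju_{i_j}u_{i_j}^\top,
\]
and let $\bar\bS_k=\EE\bS_k=\sum_iq_{k,i}u_iu_i^\top$. The Euclidean iteration reads
\begin{equation}\label{eq:err}
 x_{k+1}-\bar x=(\bI-\bS_k)(x_k-\bar x)+\sum_j\omega_j\xi_ju_{i_j}.
\end{equation}

\begin{lemma}\label{lem:adm}\leavevmode
\begin{enumerate}
\item An admissible schedule satisfies $q_{k,i}\le\min\{1,\nu_{k,i}\}$ and $\EE\bS_k^2\preceq\bar\bS_k\preceq\bI$. Its weights are square integrable.
\item Let $(p,c)$ be a design. If each list consists of $\tau$ i.i.d.\ pairs with $i_j\sim p$ and $\omega_j\le c_{i_j}/2$, the schedule is admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $Y=\sum_{j:i_j=i}\omega_j$. Taking $z$ in~\eqref{eq:adm} to be the $i$-th coordinate vector gives $\EE Y^2\le q_{k,i}$. By Cauchy--Schwarz, $q_{k,i}^2\le\EE Y^2\,\PP(Y>0)$. Hence $q_{k,i}\le\PP(Y>0)\le\min\{1,\nu_{k,i}\}$. Taking $z_i=\ip{u_i}{v}$ gives $\EE\bS_k^2\preceq\bar\bS_k$. As $\bar\bS_k^2\preceq\EE\bS_k^2$, it follows that $\bar\bS_k\preceq\bI$.

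(ii) By independence, the left side of~\eqref{eq:adm} is at most
\[
 \tau\,\EE[\omega_1^2z_{i_1}^2]+\Big\lVert\sum_iq_{k,i}z_iu_i\Big\rVert^2\le\Big(\frac12+\norm{\bar\bS_k}_2\Big)\sum_iq_{k,i}z_i^2 .
\]
Since $q_{k,i}\le\tau p_ic_i/2$, condition~\eqref{eq:design} gives $\norm{\bar\bS_k}_2\le\frac12$.
\end{proof}

\section{Proofs}

\subsection{The upper bound: proof of Theorem~\ref{thm:main}(i)}\label{sec:upper}

Admissibility follows from Lemma~\ref{lem:adm}(ii). Let $\mathbf\Xi_k$ be the second-moment matrix of the noise term in~\eqref{eq:err}. Since $w_i(\rho)s_i^2\le\rho$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:two}
 \mathbf\Xi_k\preceq\frac{\rho_k}{2}\,\bar\bS_k,\qquad \bar\bS_k\succeq\frac12\bH(\rho_k).
\end{equation}
The rest of the proof uses only admissibility and~\eqref{eq:two}.

\emph{Step 1: the potential.} Put $\bV_k=\EE(x_k-\bar x)(x_k-\bar x)^\top$. We track the part of the error that lies above the temperature,
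\[
 \mathcal E_k=\Tr(\bV_k-\rho_k\bI)_+ .
\]
We have $\mathcal E_0=0$ and $\Tr\bV_k\le\mathcal E_k+r\rho_k$. It suffices to prove $\mathcal E_k\le\epsilon$.

\emph{Step 2: one iteration.} Let $\mathcal L_k(\bX)=\EE(\bI-\bS_k)\bX(\bI-\bS_k)$. This linear map preserves the semidefinite order. By Lemma~\ref{lem:adm}(i), $\mathcal L_k(\bI)\preceq\bI-\bar\bS_k$. In particular,
\[
 \Tr\mathcal L_k(\bX)=\Tr\big(\bX\mathcal L_k(\bI)\big)\le\Tr\bX\qquad\text{for }\bX\succeq0.
\]
The noise is fresh and centred, so $\bV_{k+1}=\mathcal L_k(\bV_k)+\mathbf\Xi_k$. Using~\eqref{eq:two},
\begin{align*}
 \bV_{k+1}-\rho_{k+1}\bI
 &=\mathcal L_k(\bV_k-\rho_k\bI)+\rho_k\mathcal L_k(\bI)+\mathbf\Xi_k-(1-\delta_k)\rho_k\bI\\
 &\preceq\mathcal L_k(\bV_k-\rho_k\bI)+\rho_k\big(\delta_k\bI-\tfrac12\bar\bS_k\big)\\
 &\preceq\mathcal L_k\big((\bV_k-\rho_k\bI)_+\big)+\rho_k\big(\delta_k\bI-\tfrac14\bH(\rho_k)\big)_+ .
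\end{align*}
By~\eqref{eq:pos} and $\rho_k\delta_k=\rho_k-\rho_{k+1}$,
\begin{equation}\label{eq:count}
 \mathcal E_{k+1}\le\mathcal E_k+(\rho_k-\rho_{k+1})\,\#\{l:\lambda_l(\bH(\rho_k))<4\delta_k\}.
\end{equation}

\emph{Step 3: summation.} When $\rho_k\ge\epsilon$, Lemma~\ref{lem:rate}(ii) shows that no index is counted in~\eqref{eq:count}. When $\rho_k<\epsilon$, we have $4\delta_k\le\Gamma(\epsilon)$. The indices that are ever counted form a set $\{1,\dots,d\}$, possibly empty. Let $t_l$ be the temperature at which $l$ is first counted. Then $\lambda_l(\bH(t_l))<\Gamma(\epsilon)$, and the contributions of $l$ to~\eqref{eq:count} sum to at most $t_l$. Lemma~\ref{lem:rate}(iii) gives $\mathcal E_k\le\sum_lt_l\le\epsilon$, which proves~\eqref{eq:upper}. A constant $\delta\le\Gamma(\epsilon)/4$ is allowed because $\Gamma$ is nondecreasing.

For the upper bound in~\eqref{eq:main}, take an optimal design and $\delta=\Gamma(\epsilon)/8\le\Gamma(\epsilon/2)/4$. The error after $T$ iterations is at most $\epsilon/2+rR^2e^{-\delta T}$. \hfill$\square$

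\subsection{The lower bounds: proofs of Theorems~\ref{thm:main}(ii) and~\ref{thm:stable}}

The argument has two parts. Small offsets hardly move the iterates of an admissible schedule. On the other hand, if $T\Gamma$ is small, then small offsets can hide the solution from every procedure.

\begin{lemma}[Offsets have little effect]\label{lem:insens}
Run an admissible schedule twice with the same lists and noise, once without offsets and once under an offset rule. The respective iterates $x_k$ and $\tilde x_k$ satisfy
\[
 \max_{t\le T}\EE\norm{\tilde x_t-x_t}^2\le\sum_{k<T}\sum_iq_{k,i}\,\EE(\Delta_i^k)^2 .
\]
\end{lemma}
\begin{proof}
Put $d_k=\tilde x_k-x_k$ and $z_i=\ip{u_i}{d_k}-\Delta_i^k$. Then $d_0=0$ and $d_{k+1}=d_k-\sum_j\omega_jz_{i_j}u_{i_j}$. The current list is independent of $(d_k,z)$, so~\eqref{eq:adm} gives
\begin{align*}
 \EE\norm{d_{k+1}}^2&\le\EE\norm{d_k}^2+\sum_iq_{k,i}\,\EE\big[z_i^2-2z_i\ip{u_i}{d_k}\big]\\
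 &=\EE\norm{d_k}^2+\sum_iq_{k,i}\,\EE\big[(\Delta_i^k)^2-\ip{u_i}{d_k}^2\big].
\end{align*}
Drop the negative term and sum over $k$.
\end{proof}

\begin{lemma}[Offsets can hide the solution]\label{lem:hide}
Let the noise be Gaussian, and fix $c\in[0,1]^m$ and $\bC\succeq0$. Consider any procedure that makes a bounded number of queries in rounds and outputs $\tilde x$. Let $\mathcal G_k$ be generated by its internal randomness and the replies before round $k$, and suppose that the rows of round $k$ are $\mathcal G_k$-measurable. There are a random $\bar x\in\X$ with $\norm{\bar x}^2\le\Tr\bC$ and an offset rule such that
\begin{align}
 c_i\,\EE\big[(\Delta_i^k)^2\mid\mathcal G_k\big]&\le\frac2{\pi^2}\Lambda_i(\bC)\qquad\text{for all }i,k,\label{eq:hide1}\\
 \EE\norm{\tilde x-\bar x}^2&\ge\frac{\Tr\bC}{\pi^2}-\frac1{\pi^4}\sum_in_i\Lambda_i(\bC).\label{eq:hide2}
\end{align}
Here $n_i$ is the expected number of queries of row $i$, and $\bar x$ is independent of the noise and of the internal randomness.
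\end{lemma}

The proof is in Appendix~\ref{app:hide}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The iteration is linear, so its mean squared error depends on the noise only through the variances. We may therefore take the noise to be Gaussian. Pad each list to length $\tau$ with pairs of weight zero, drawn from the fixed distribution if there is one. Put
\[
 n_i=\sum_{k<T}\nu_{k,i},\qquad p_i=\frac{n_i}{\tau T},\qquad c_i=\frac1{n_i}\sum_{k<T}q_{k,i},
\]
with $c_i=0$ if $n_i=0$. By Lemma~\ref{lem:adm}(i), $c_i\le1$ and $\tau\sum_ip_ic_iu_iu_i^\top=T^{-1}\sum_k\bar\bS_k\preceq\bI$. Thus $(p,c)$ is a design.

Let $\bC_0$ attain the minimum in~\eqref{eq:Gamma}. Apply Lemma~\ref{lem:hide} to $\bC=40\bC_0$, so that $\norm{\bar x}^2\le40\epsilon\le R^2$. Put $L=\sum_in_i\Lambda_i(\bC)$. Lemma~\ref{lem:insens} and~\eqref{eq:hide1} give $\EE\norm{\tilde x_T-x_T}^2\le2L/\pi^2$. Together with $\EE\norm{x_T-\bar x}^2\le\epsilon$ and~\eqref{eq:hide2}, this yields
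\begin{equation}\label{eq:sandwich}
 \frac{40\epsilon}{\pi^2}-\frac{L}{\pi^4}\le\EE\norm{\tilde x_T-\bar x}^2\le2\epsilon+\frac{4L}{\pi^2}.
\end{equation}
Hence $L\ge(40-2\pi^2)\epsilon/(4+\pi^{-2})\ge4\epsilon$. By Lemma~\ref{lem:rate}(i), $L\le1600\,T\epsilon\,\Gamma(\epsilon;p,c)$. Therefore $T\,\Gamma(\epsilon;p,c)\ge1/400$.

By convexity, the bound of Lemma~\ref{lem:insens} also holds for a fixed convex combination of iterates. The same proof then applies to such an output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
For $\tau=1$ the caps $c_i=1$ are optimal. With these caps,
\[
 \bC\,w_i(\bC)=\bC-s_i^2\bI+s_i^4(\bC+s_i^2\bI)^{-1}
\]
if $s_i>0$, and $\bC\,w_i(\bC)=\bC$ if $s_i=0$. Matrix inversion is convex on positive definite matrices, so each $\Lambda_i$ is convex. The minimax theorem~\cite{Sio} gives
\[
 \epsilon\,\Gamma_1^*(\epsilon)=\min_{\bC\succeq0,\ \Tr\bC=\epsilon}\ \max_i\Lambda_i(\bC).
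\]
Let $\bC_0$ be a minimiser, apply Lemma~\ref{lem:hide} to $\bC=40\bC_0$, and define $L$ as before. Whichever rows the procedure selects, $L\le1600\,N\epsilon\,\Gamma^*_1(\epsilon)$. Since $i_k$ is $\mathcal G_k$-measurable, \eqref{eq:hide1} gives $\EE\sum_k(\Delta_{i_k}^k)^2\le2L/\pi^2$. Averaging~\eqref{eq:stable} over $\bar x$ gives~\eqref{eq:sandwich} for $\tilde x$, and the lower bound follows.

Conversely, Lemma~\ref{lem:insens} and $q_{k,i}\le\nu_{k,i}$ show that an admissible schedule with $\tau=1$ that reaches accuracy $\epsilon$ satisfies~\eqref{eq:stable}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:batch}}

The constraints read $\sum_i\nu_i=\tau$, $0\le q\le\nu$ and $\sum_iq_iu_iu_i^\top\preceq\bI$. They are jointly convex in $(\nu,q,\tau)$. Moreover,
\[
 \tau p_iw_i(\rho)=\Big(\frac1{q_i}+\frac{s_i^2}{\rho\,\nu_i}\Big)^{-1}
\]
is concave and nondecreasing in $(\nu_i,q_i)$. By~\eqref{eq:spectral}, $\Gamma$ is a minimum of nonnegative combinations of such functions. This proves both concavity claims. Scaling $\nu$ up while keeping $q$ proves monotonicity.

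Lemma~\ref{lem:rate}(ii) gives $\Gamma^*_\tau\le1/\kappa^*$. For the converse, take $q$ attaining $1/\kappa^*$, which has $q_i\le1$. For $\tau\ge m$ put $\nu_i=\tau/m$, so that $c_i\le m/\tau$. The inequality $\rho\,w_i(\rho)\ge c_i(\rho-c_is_i^2)$ gives
\[
 \Gamma(\epsilon)\ge\frac1{\kappa^*}-\frac{m}{\tau\epsilon}\sum_iq_is_i^2 ,
\]
and the last term tends to zero. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:log}}

For $0\le\rho\le\epsilon$ and $c_i>0$,
\[
 \Big(1+\frac{\epsilon}{c_is_i^2}\Big)^{-1}\frac{\rho^2}{s_i^2}\le\rho\,w_i(\rho)\le\frac{\rho^2}{s_i^2},
\]
and the upper bound also holds for $c_i=0$. By Cauchy--Schwarz, the minimum of $\Tr(\bC^2\mathcal I(p))$ over $\bC\succeq0$ with trace $\epsilon$ is $\epsilon^2/\Tr\mathcal I(p)^{-1}$. It is attained at $\bC\propto\mathcal I(p)^{-1}$, and it is zero if $\mathcal I(p)$ is singular. Hence every design has $\Gamma(\epsilon)\le\tau\epsilon/\Phi$. The design with an A-optimal $p$ and $c_i=1/\tau$ satisfies, for all $\epsilon>0$,
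\[
 \frac1{\Gamma(\epsilon)}\le\frac{\Phi}{\tau\epsilon}+\Phi_0,\qquad \Phi_0=\frac{\Phi}{\min_is_i^2}.
\]
Run Algorithm~\ref{alg} with this design and
\[
 \delta_k=\frac1{g(\rho_k)},\qquad g(\rho)=\frac{4\Phi}{\tau\max\{\rho,\epsilon/2\}}+4\Phi_0 .
\]
Let $T$ be the first index with $\rho_T\le\epsilon/(2r)$. By~\eqref{eq:upper}, applied with $\epsilon/2$, the error at $T$ is at most $\epsilon$. Since $g$ is nonincreasing, $\int_{\rho_{k+1}}^{\rho_k}g(\rho)\,d\rho/\rho\ge g(\rho_k)\delta_k=1$. For small $\epsilon$ it follows that
\[
 T-1\le\int_{\epsilon/(2r)}^{R^2}g(\rho)\frac{d\rho}{\rho}\le\frac{8\Phi(1+\ln r)}{\tau\epsilon}+4\Phi_0\ln\frac{2rR^2}{\epsilon}.
\]
This proves (i). Part (ii) is proved in Appendix~\ref{app:log}, using the following lemma.

\begin{lemma}\label{lem:length}
Let $\bB_k=(\bI-\bar\bS_{T-1})\cdots(\bI-\bar\bS_k)$ and $\bB_T=\bI$. A schedule with $N>0$ expected queries in $T$ iterations satisfies
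\[
 \EE\norm{x_T-\bar x}^2\ge\norm{\bB_0\bar x}^2+\frac1N\Big(\sum_{k<T}\sum_is_i\,q_{k,i}\norm{\bB_{k+1}u_i}\Big)^2 .
\]
\end{lemma}
\begin{proof}
Unroll~\eqref{eq:err}. Given the lists, the initial term and the individual noise terms are orthogonal in $L^2$. The lists are independent, so Jensen's inequality allows us to replace each product of later steps by its mean. This gives the lower bound
\[
 \norm{\bB_0\bar x}^2+\sum_{k<T}\EE\sum_j\omega_j^2s_{i_j}^2\norm{\bB_{k+1}u_{i_j}}^2 .
\]
Apply Cauchy--Schwarz, using $\sum_k\EE\sum_j1=N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}

The mean and the variance of a Gaussian sample are independent. The new weights thus form a schedule for replies with variance $s_i^2/6$. Since $\omega_j\le c_{i_j}/2$, it is admissible by Lemma~\ref{lem:adm}(ii). It remains to check~\eqref{eq:two}.

Fix a row with $s_i,c_i>0$, the other cases being immediate. Its sample variance is $s_i^2X$, where $5X$ is chi-squared with five degrees of freedom. Its weight is
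\[
 \omega=\frac12\cdot\frac{c_i\rho}{\rho+c_is_i^2X}.
\]
This is convex in $X$ and $\EE X=1$, so $\EE\omega\ge w_i(\rho)/2$. That is the second inequality of~\eqref{eq:two}.

For the first, note that $\omega X$ increases in $X$ while $1/X$ decreases. They are therefore negatively correlated under the probability measure proportional to $X^{-1}d\PP$, which gives
\[
 \EE[\omega/X]\le\frac{\EE X^{-2}}{\EE X^{-1}}\,\EE\omega=\frac{25/3}{5/3}\,\EE\omega=5\,\EE\omega .
\]
As $\omega s_i^2\le\rho/(2X)$, we obtain $\EE[\omega^2s_i^2/6]\le\frac{5\rho}{12}\EE\omega\le\frac\rho2\EE\omega$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:breg}}\label{sec:bregproof}

(i) The matrix $\bM$ is symmetric with $0\preceq\bM\preceq\bI$. The point $\hat x$ is the minimum-$f$ solution, because $x_0^*+hz\in\partial f(\hat x)\cap\X$. Put $z_k^h=(x_k^*-x_0^*)/h$. By induction and the differentiability of $\nabla\psi$ at $x_0^*$, the vectors $z_k^h$ converge pathwise as $h\to0$ to the solution of
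\[
 z_0=0,\qquad z_{k+1}=z_k-\sum_j\omega_j\big(\ip{u_{i_j}}{\bM(z_k-z)}-\xi_j\big)u_{i_j}.
\]
Since $\nabla\psi$ is $1$-Lipschitz,
\[
 \norm{z_{k+1}^h-z}\le\Big(1+\sum_j\omega_j\Big)\norm{z_k^h-z}+\sum_j\omega_j|\xi_j| .
\]
By independence and Lemma~\ref{lem:adm}(i), $\norm{z_k^h-z}$ has a square-integrable bound that does not depend on $h$. Writing $\hat x^*=x_0^*+hz$, we have
\[
 D_f^{x_k^*}(x_k,\hat x)=\psi(x_k^*)-\psi(\hat x^*)-\ip{\nabla\psi(\hat x^*)}{x_k^*-\hat x^*}\le\frac{h^2}2\norm{z_k^h-z}^2 .
\]
Second-order expansion at $x_0^*$ and dominated convergence give $\mathcal R_k(z)=\EE\norm{\bM^{1/2}(z_k-z)}^2$.

The sequence $\bM^{1/2}z_k$ is the Euclidean iteration with rows $\bM^{1/2}u_i$, noise levels $s_i$ and solution $\bM^{1/2}z$. These rows inherit~\eqref{eq:adm} and~\eqref{eq:design}, since $\norm{\bM^{1/2}}_2\le1$. The proof of Theorem~\ref{thm:main} used the unit length of the rows only in Lemma~\ref{lem:adm}, to bound $q_{k,i}$ and to verify admissibility. Applying that lemma to the original rows supplies these facts, and it also shows that the pair $(p,c)$ constructed in the lower bound is a design. All other steps apply to the new rows unchanged.

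(ii) A step with row $u$ subtracts $\ip{u}{x_k-v}u$ from $x_k^*$. The Lipschitz continuity of $\nabla f^*$ gives, for every $x'$,
\begin{equation}\label{eq:desc}
 D_f^{x_{k+1}^*}(x_{k+1},x')\le D_f^{x_k^*}(x_k,x')-\tfrac12\ip{u}{x_k-x'}^2+\tfrac12\ip{u}{v-x'}^2 .
\end{equation}
With $x'=v$ we get $\sum_k\EE[\norm{\bA(x_k-v)}^2\mid v]<\infty$. Hence $P_\X x_k\to v$ almost surely, and~\eqref{eq:chi} gives $\limsup_k\norm{x_k-\hat x}\le\chi\norm{v-\bar x}$.

With $x'=\hat x$ and~\eqref{eq:EB}, the expected Bregman distance $D_k$ satisfies
\[
 D_{k+1}\le\Big(1-\frac{\theta}{2\norm{\bA}_F^2}\Big)D_k+\frac{\norm{\bA}_2^2\,\epsilon}{2\norm{\bA}_F^2}.
\]
The factor is nonnegative, because~\eqref{eq:EB} forces $\theta\le2\norm{\bA}_2^2$. Summing the geometric series finishes the proof. \hfill$\square$

\section{Examples}\label{sec:examples}

\emph{The coupling can cost an arbitrary factor.} Let $\bA=(1,1)^\top$, $0<\sigma_1\ll\sigma_2$ and $\epsilon\le R^2/4$. The coupling forces $q_{k,1}=q_{k,2}$, whatever the sampling and the step sizes. The $\bB_k$ are scalars, and $\sum_kq_{k,2}\bB_{k+1}=(1-\bB_0)/2$. Accuracy $\epsilon$ requires $|\bB_0|\le\frac12$, so Lemma~\ref{lem:length} gives $N\ge\sigma_2^2/(16\epsilon)$. The admissible schedule that uses only row $1$, with weights $1/(k+1)$, needs $\lceil\sigma_1^2/\epsilon\rceil$ queries.

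\emph{Minimising the noise constant can slow the method.} Let $\bA=\bI_2$ and $(\sigma_1,\sigma_2)=(h,1)$. The rule $p_i\propto\sigma_i\norm{a_i}$ of~\cite{TMT} misses row $1$ in $N$ queries with probability at least $1-Nh$. For $\bar x=(R,0)$ its error is then at least $R^2(1-Nh)$. Improving the first sensor thus makes this rule arbitrarily slow. The optimal rate $\Gamma^*_\tau$ can only increase when a noise level decreases.

\emph{The factor $\ln(R^2/\epsilon)$ is needed.} Take two exact rows in $\RR^2$ with $\ip{u_1}{u_2}=-\frac12$. Then $\Gamma^*_\tau\ge\frac14$. Let $\bar x=R(u_1+u_2)$, which has norm $R$. Under an admissible schedule, the mean residuals $z_i=\ip{u_i}{\bar x-\EE x_k}$ start at $R/2$ and evolve by
\[
 (z_1,z_2)\mapsto\big((1-q_{k,1})z_1+\tfrac12q_{k,2}z_2,\ (1-q_{k,2})z_2+\tfrac12q_{k,1}z_1\big).
\]
Since $q_{k,i}\le1$, they stay nonnegative and their sum at most halves. Their sum is at most $\norm{\bar x-\EE x_k}$, so $T_\tau^*(\epsilon)\ge\log_4(R^2/\epsilon)$ for every $\tau$.

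\section{Conclusion}

The rate $\Gamma^*_\tau(\epsilon)$ determines, up to one logarithm, what can be gained by choosing the sampling, weights and step sizes of an admissible Kaczmarz method under independent noise. Cooled inverse-variance weights attain it, no stable procedure beats it by more than a constant factor, and the logarithm cannot be removed in general.

Some questions remain. For nonquadratic $f$, our two-sided bound for the direct Bregman iteration is local, and our global guarantee uses two stages. A global two-sided bound for the direct iteration is open. Our bounds are in mean square, and we have not studied the cost of solving~\eqref{eq:Gstar} on large systems. It would also be interesting to find the corresponding rate for methods with momentum.

\begin{thebibliography}{99}\small
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.
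\bibitem{DSP} L.~Dai, M.~Soltanalian and K.~Pelckmans. On the randomized Kaczmarz algorithm. \emph{IEEE Signal Process. Lett.} 21, 2014.
\bibitem{Dys} F.~J. Dyson. Existence of a phase-transition in a one-dimensional Ising ferromagnet. \emph{Comm. Math. Phys.} 12, 1969.
\bibitem{EGW} E.~N. Epperly, G.~Goldshlager and R.~J. Webber. Randomized Kaczmarz with tail averaging. arXiv:2411.19877.
\bibitem{FEV} J.~Fernandez-Bes, V.~Elvira and S.~Van Vaerenbergh. A probabilistic least-mean-squares filter. \emph{ICASSP}, 2015.
\bibitem{GKKN} R.~Ge, S.~M. Kakade, R.~Kidambi and P.~Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. \emph{NeurIPS}, 2019.
\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{HSK} B.~Hassibi, A.~H. Sayed and T.~Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.} 44, 1996.
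\bibitem{JP} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.
\bibitem{MM} N.~F. Marshall and O.~Mickelin. An optimal scheduled learning rate for a randomized Kaczmarz algorithm. \emph{SIAM J. Matrix Anal. Appl.} 44, 2023.
\bibitem{MTMN} J.~D. Moorman, T.~K. Tu, D.~Molitor and D.~Needell. Randomized Kaczmarz with averaging. \emph{BIT} 61, 2021.
\bibitem{Nee} D.~Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT} 50, 2010.
\bibitem{NS} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1948.
\bibitem{PYZ} R.~Pan, H.~Ye and T.~Zhang. Eigencurve: optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. \emph{ICLR}, 2022.
\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.
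\bibitem{Puk} F.~Pukelsheim. \emph{Optimal Design of Experiments}. Wiley, 1993.
\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v c. Parallel coordinate descent methods for big data optimization. \emph{Math. Program.} 156, 2016.
\bibitem{SL} F.~Sch\"opfer and D.~A. Lorenz. Linear convergence of the randomized sparse Kaczmarz method. \emph{Math. Program.} 173, 2019.
\bibitem{SR} S.~Shvaiko and E.~Rebrova. Beyond the error horizon: averaged quantile Kaczmarz methods for corrupted and noisy linear systems. arXiv:2611.21926.
\bibitem{Sio} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.
\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
\bibitem{TL} L.~Tondji and D.~A. Lorenz. Faster randomized block sparse Kaczmarz by averaging. \emph{Numer. Algorithms} 93, 2023.
\bibitem{TMT} L.~Tondji, A.~A. Mahamat and I.~Tondji. Accelerated exact recovery from noisy data via averaging and noise-aware adaptive Bregman--Kaczmarz. arXiv:2607.16003.
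\bibitem{TTL} L.~Tondji, I.~Tondji and D.~A. Lorenz. Adaptive Bregman--Kaczmarz: an approach to solve linear inverse problems with independent noise exactly. \emph{Inverse Problems} 40, 2024.
\bibitem{Whi} W.~Whiting. Bound-optimized randomized Kaczmarz for least-squares problems. arXiv:2612.13652.
\bibitem{WZBGK} J.~Wu, D.~Zou, V.~Braverman, Q.~Gu and S.~M. Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. \emph{ICML}, 2022.
\end{thebibliography}

\appendix

\section{Hiding the solution: proof of Lemma~\ref{lem:hide}}\label{app:hide}

We use the following case of the Brascamp--Lieb inequality~\cite{BL}. If a density $e^{-U}$ on a convex open set has $\nabla^2U\succeq a\bI$ with $a>0$, then each linear function $\ip{v}{\cdot}$ has variance at most $\norm v^2/a$.

\paragraph{Step 1: the prior.}
Write $\bC=\sum_{l=1}^dt_lv_lv_l^\top$ with $t_l>0$ and orthonormal $v_l$, and put $u_{il}=\ip{u_i}{v_l}$. Then $\Lambda_i(\bC)=\sum_lt_lw_i(t_l)u_{il}^2$. Let $g\in(-1,1)^d$ have density $\varphi(g)=\prod_l\cos^2(\pi g_l/2)$, and set
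\[
 \bar x=\sum_l\sqrt{t_l}\,g_lv_l .
\]
Thus $\norm{\bar x}^2\le\Tr\bC$. Direct computation gives
\[
 \EE(\partial_l\log\varphi)^2=\pi^2,\qquad -\nabla^2\log\varphi\succeq\frac{\pi^2}2\bI .
\]

\paragraph{Step 2: the offsets.}
Put $\vartheta_{il}=t_l/(t_l+c_is_i^2)$. Split the signal in row $i$ as $\ip{u_i}{\bar x}=h_i(g)+m_i(g)$, where
\[
 h_i(g)=\sum_l\vartheta_{il}\sqrt{t_l}\,u_{il}g_l,\qquad m_i(g)=\sum_l(1-\vartheta_{il})\sqrt{t_l}\,u_{il}g_l .
\]
The offset will remove $h_i$, and the noise will mask $m_i$. If $s_i=0$, then $m_i=0$.

Call $y'=m_i(g)+\xi$ the \emph{reduced reply} to a query of row $i$. Let $\bar h_i^k$ be the mean of $h_i$ under the density proportional to
\begin{equation}\label{eq:post}
 \varphi(g)\prod\exp\Big(-\frac{(y'-m_{i'}(g))^2}{2s_{i'}^2}\Big),
\end{equation}
where the product runs over the queries $(i',y')$ before round $k$ with $s_{i'}>0$. Define
\[
 \Delta_i^k=\bar h_i^k-h_i(g).
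\]
The actual reply is then $y'+\bar h_i^k$. By induction over the rounds, the actual and reduced replies determine each other without reference to $g$. Since $\bar x$ determines $g$, this is an offset rule. The selection of rows depends on $g$ only through earlier replies, so~\eqref{eq:post} is the conditional density of $g$ given $\mathcal G_k$, up to normalisation.

\paragraph{Step 3: the offsets are small.}
The $m_i$ are linear, so the negative logarithm of~\eqref{eq:post} has Hessian at least $\frac{\pi^2}2\bI$. Using $c_i\vartheta_{il}=w_i(t_l)$ and $\vartheta_{il}\le1$,
\[
 c_i\,\EE[(\Delta_i^k)^2\mid\mathcal G_k]=c_i\operatorname{Var}(h_i\mid\mathcal G_k)\le\frac2{\pi^2}\sum_lc_i\vartheta_{il}^2t_lu_{il}^2\le\frac2{\pi^2}\Lambda_i(\bC).
\]
This is~\eqref{eq:hide1}.

\paragraph{Step 4: the replies carry little information.}
We follow the proof of the van Trees inequality~\cite{GL}. The logarithmic derivative in $g_l$ of the joint density of $g$ and all reduced replies is
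\[
 Z_l=\partial_l\log\varphi(g)+\sum\frac{\partial_lm_i}{s_i^2}\,\xi ,
\]
summed over all queries with $s_i>0$. Given $g$, the summands are martingale differences. For $s_i>0$ we have $(1-\vartheta_{il})t_l/s_i^2=w_i(t_l)$, and hence $(\partial_lm_i)^2/s_i^2\le w_i(t_l)u_{il}^2$. It follows that
\[
 \EE Z_l^2\le\pi^2+F_l,\qquad F_l=\sum_in_iw_i(t_l)u_{il}^2 .
\]
Let $\tilde g_l$ be $\ip{\tilde x}{v_l}/\sqrt{t_l}$, clipped to $[-1,1]$. It is a function of the reduced replies and the internal randomness. Since $\varphi$ vanishes on the boundary, integration by parts in $g_l$ gives $\EE[(\tilde g_l-g_l)Z_l]=1$. By Cauchy--Schwarz,
\[
 \EE\norm{\tilde x-\bar x}^2\ge\sum_lt_l\,\EE(\tilde g_l-g_l)^2\ge\sum_l\frac{t_l}{\pi^2+F_l}\ge\sum_lt_l\Big(\frac1{\pi^2}-\frac{F_l}{\pi^4}\Big).
\]
As $\sum_lt_lF_l=\sum_in_i\Lambda_i(\bC)$, this is~\eqref{eq:hide2}. \hfill$\square$

\section{A hierarchical system: proof of Theorem~\ref{thm:log}(ii)}\label{app:log}

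We take $\bA$ to be the square root of a hierarchical Laplacian, a construction that goes back to Dyson~\cite{Dys}. Any admissible schedule then drives a random walk, and the sum in Lemma~\ref{lem:length} becomes the total length of $r$ paths of distributions. We show that these paths must pass through $J/2$ well-separated points on average.

\paragraph{Step 1: the matrix.}
Let $K=528$. Identify the $r=K^J$ indices with the leaves of a complete $K$-ary tree. For $0\le j\le J$, the \emph{cell} $\mathcal C_j(i)$ of level $j$ consists of the $K^j$ leaves that share the ancestor of $i$ at height $j$.

A \emph{jump} from $i$ draws a level $\ell\in\{1,\dots,J+1\}$ with $\PP(\ell>j)=K^{-j}$ for $0\le j\le J$. If $\ell\le J$, the walker moves to a uniform point of $\mathcal C_\ell(i)\setminus\mathcal C_{\ell-1}(i)$. If $\ell=J+1$, it is killed.

Let $\bE_j$ be the orthogonal projection that averages over the cells of level $j$, and let $\bE_{J+1}=0$. The jump matrix is
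\[
 \mathbf\Pi=\sum_{\ell=1}^JK^{-\ell}(K\bE_\ell-\bE_{\ell-1}).
\]
It is symmetric with zero diagonal. Put $\bG=\bI-\mathbf\Pi$. The range of $\bE_j-\bE_{j+1}$ has dimension at most $K^{J-j}$. On it, $\bG$ has eigenvalue $K^{-j}+K^{-j-1}$ if $j<J$, and $K^{-J}$ if $j=J$. Hence $\Tr\bG^{-1}\le r(J+1)$, and by symmetry $(\bG^{-1})_{ii}\le J+1$.

Let $\bA=\bG^{1/2}$ and $\sigma_i=1$. The rows $u_i=\bA e_i$ have unit length, where $e_i$ is the $i$-th coordinate vector. Uniform sampling gives
\begin{equation}\label{eq:Phi}
 \Phi\le r\Tr\bG^{-1}\le2r^2J .
\end{equation}
For $\mu\in\RR^r$ write $\norm\mu_*=\norm{\bA^{-1}\mu}$ and $\mu(\mathcal C)=\sum_{i\in\mathcal C}\mu_i$. A cell $\mathcal C$ of level $j$ satisfies $\norm{\bA\mathbf 1_{\mathcal C}}^2=K^j\,\PP(\ell>j)=1$. Therefore
\begin{equation}\label{eq:cell}
 |\mu(\mathcal C)|\le\norm{\mu}_*\qquad\text{for every cell }\mathcal C .
\end{equation}

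\paragraph{Step 2: the schedule as a random walk.}
Fix an admissible schedule that reaches accuracy $\epsilon$ in $T$ iterations. Let $\bQ_k$ be diagonal with entries $q_{k,i}\in[0,1]$, so that $\bar\bS_k=\bA\bQ_k\bA$. Consider a walker that, if it is at $i$ at time $k$, jumps with probability $q_{k,i}$ and otherwise stays. Started from $i$ at time $k$, its sub-probability distribution at time $T$ is
\[
 \mu_{k,i}=(\bI-\bG\bQ_{T-1})\cdots(\bI-\bG\bQ_k)e_i=\bA\bB_k\bA^{-1}e_i .
\]
Since $\bB_{k+1}-\bB_k=\bB_{k+1}\bA\bQ_k\bA$, we have $\norm{\mu_{k+1,i}-\mu_{k,i}}_*=q_{k,i}\norm{\bB_{k+1}u_i}$. Let $L_i$ be the length of the path $\mu_{0,i},\dots,\mu_{T,i}$ in the norm $\norm\cdot_*$. Lemma~\ref{lem:length} gives
\begin{equation}\label{eq:paths}
 \epsilon N\ge\Big(\sum_iL_i\Big)^2,\qquad \norm{\bB_0}_2\le\frac{\sqrt\epsilon}R .
\end{equation}
By~\eqref{eq:cell}, a walker started at time $0$ survives with probability at most
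\begin{equation}\label{eq:survive}
 \norm{\mu_{0,i}}_*\le\norm{\bB_0}_2\sqrt{J+1}\le\frac1{16}.
\end{equation}

\paragraph{Step 3: a distinguished time for each cell.}
Fix a cell $\mathcal C$ of level $j\in\{1,\dots,J\}$. Call a jump \emph{long} if its level is at least $j$. Let $\beta(k)$ be the probability that a walker started at time $k$ from a uniform point of $\mathcal C$ makes no long jump. Killing is a long jump, so~\eqref{eq:survive} gives $\beta(0)\le\frac1{16}$. Also $\beta(T)=1$. Let $k_{\mathcal C}$ be the last time with $\beta(k_{\mathcal C})\le\frac1{16}$.

Start a walker at time $k_{\mathcal C}$ from $i\in\mathcal C$. Count its long jumps up to and including the first of level greater than $j$. All counted jumps start in $\mathcal C$. After a counted jump of level $j$, the time exceeds $k_{\mathcal C}$ and the walker is uniform on $K-1$ of the $K$ subcells of $\mathcal C$. The conditional probability that it makes no further long jump is therefore at least
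\[
 \frac1{16}-\frac1K=\frac2{33}.
\]
Thus each counted jump is the last one with conditional probability at least $2/33$. The expected number of counted jumps is at most $33/2$.

Call a counted jump \emph{bad} if its level exceeds $j$ or if it lands in the starting subcell $\mathcal C_{j-1}(i)$. Given the past and that a counted jump occurs, each of these events has probability at most $1/K$. Hence a bad jump occurs with probability at most $\frac{33}2\cdot\frac2K=\frac1{16}$.

A walker that makes a long jump and no bad jump ends in $\mathcal C\setminus\mathcal C_{j-1}(i)$. Averaged over $i\in\mathcal C$, the probability of failing to end there is at most $\frac1{16}+\frac1{16}=\frac18$. By Markov's inequality, at least half of the points $i\in\mathcal C$ satisfy
\begin{equation}\label{eq:good}
 \mu_{k_{\mathcal C},i}\big(\mathcal C_j(i)\setminus\mathcal C_{j-1}(i)\big)\ge\frac34 .
\end{equation}
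In that case we call level $j$ \emph{good} for $i$.

\paragraph{Step 4: the paths are long.}
Let $J_i$ be the number of good levels for $i$. Step 3 gives $\sum_iJ_i\ge rJ/2$. Fix $i$. For a good level $j$, write $\mu^{(j)}$ for the distribution in~\eqref{eq:good}, and put $\mu^{(0)}=\mu_{T,i}=e_i$. For any two of these points, with $j<j'$,
\[
 \mu^{(j)}(\mathcal C_j(i))\ge\frac34,\qquad \mu^{(j')}(\mathcal C_j(i))\le\frac14 .
\]
By~\eqref{eq:cell}, the path of $i$ contains $J_i+1$ points at mutual distance at least $\frac12$. In whatever order it visits them, $L_i\ge J_i/2$. Hence $\sum_iL_i\ge rJ/4$. Combining this with~\eqref{eq:Phi} and~\eqref{eq:paths},
\[
 \epsilon N\ge\frac{r^2J^2}{16}\ge\frac J{32}\,\Phi=\frac{\ln r}{32\ln528}\,\Phi\ge\frac{\ln r}{201}\,\Phi .
\]
\hfill$\square$

\end{document}
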